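# A Weyl Law for the Hankel Singular Values of a Cable-Mass PDE System with Light Interior Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the Hankel singular values of the linearized cable-mass system of Batten, Shoori, Singler, and Weerasinghe. This is a damped 1D wave equation with length $l$ and speed $\beta$, forced through a mass at one end and observed through a mass at the other. The viscous and Kelvin-Voigt parameters $\alpha,\gamma$ may vary in any bounded range, provided they do not both vanish. We prove an explicit asymptotic formula for the number of Hankel singular values above $\sigma$, valid whenever $\sigma\to0$ and $\gamma\log(1/\sigma)\to0$, with a remainder estimate that is uniform in the damping. We also determine this number up to constant factors for all small $\sigma$. Consequently, if $\gamma\to0$ and $\log(1/\gamma)\ll\log(1/\varepsilon)\ll1/\gamma$, the least order of a stable linear model with $\mathcal H_\infty$ error at most $\varepsilon$ is asymptotic to
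$$\frac1\pi\Big(1+\frac1{\sqrt3}\Big)\sqrt{\frac{2\beta l\log(1/\varepsilon)}{\gamma}},$$
and balanced truncation attains this order. The main tool is a nonasymptotic comparison between a delay system with rational coefficients and a family of discrete-time systems.

## 1 Introduction

The number of states needed in a reduced order model of a linear input-output system is governed by its Hankel singular values. They give a lower bound on the error of every reduced model and an upper bound on the error of balanced truncation [3, 7]. For PDE systems they are usually computed numerically, and their dependence on the physical parameters is rarely known.

Batten, Shoori, Singler, and Weerasinghe [1] reduce a nonlinear cable-mass system by projecting onto the balanced modes of its linearization. Their experiments include a hyperbolic model, with Kelvin-Voigt parameter $\gamma=0$, and parabolic models with $\gamma$ as small as $0.001$. This suggests a question: *how does the number of balanced modes needed for a given accuracy depend on the damping, as the model passes from parabolic to hyperbolic?*

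The existing results we know of concern one fixed system. For analytic semigroups, Opmeer proved decay faster than any power [9], and later an upper bound $Ce^{-c\sqrt n}$ for the $n$th Hankel singular value [10]; see also Grubišić and Kressner [6]. These bounds depend on a sector of analyticity, which degenerates here as $\gamma\to0$. For delay systems, Glover, Lam, and Partington [4] obtained power asymptotics from the singularities of the impulse response; see also [11]. For a delay times a rational function, the singular values solve an explicit transcendental equation, an approach going back to [2]. The closest work is [4], and our leading term for $\gamma=0$ is of the type found there. For $\gamma>0$, however, the delay singularities disappear and the singular values to be counted can be exponentially small. We are not aware of an earlier asymptotic formula that is uniform in the damping.

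The answer has a simple interpretation. A wave packet of high frequency $\omega$ reaches the observed mass at times $\tau,3\tau,5\tau,\dots$, where $\tau=l/\beta$. Its amplitudes are proportional to $a,a^3,a^5,\dots$, where $a=a(\omega)$ is the attenuation over one crossing. The Hankel matrix of this echo sequence has rank two, with singular values $a/(1-a^4)$ and $a^3/(1-a^4)$. A threshold $\sigma$ therefore defines two cutoff frequencies $\Omega_3<\Omega_1$. We prove that the number of Hankel singular values above $\sigma$ is asymptotic to $\tau(\Omega_1+\Omega_3)/\pi$ when $\sigma\to0$ and $\gamma\log(1/\sigma)\to0$. On average, balanced truncation thus keeps two states per natural frequency below $\Omega_3$, and only one between $\Omega_3$ and $\Omega_1$.

Section 2 introduces the model. Section 3 proves the comparison theorem for delay systems, and Section 4 applies it to the cable. Section 5 gives the consequences for model reduction. All results concern the linearization.

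## 2 The Model

Let $w(t,x)$ be the displacement of the cable, with $w_0(t)=w(t,0)$ and $w_l(t)=w(t,l)$. Removing the cubic spring force from the model in [1] gives
$$
\begin{aligned}
w_{tt}+\alpha w_t&=\gamma w_{txx}+\beta^2w_{xx},\qquad 0<x<l,\\
m_0\ddot w_0+\alpha_0\dot w_0+k_0w_0&=\gamma w_{tx}(t,0)+\beta^2w_x(t,0)+u,\\
m_l\ddot w_l+\alpha_l\dot w_l+k_lw_l&=-\gamma w_{tx}(t,l)-\beta^2w_x(t,l).
\end{aligned}
$$
The input is $u$ and the output is $[w_l,\dot w_l]^T$.

We fix positive numbers $l,\beta,m_0,m_l,k_0,k_l,M$ and assume throughout that
$$\alpha,\gamma,\alpha_0,\alpha_l\in[0,M],\qquad \delta:=\min\{1,\alpha+\gamma\}>0.\tag{2.1}$$
This includes all five damping examples in [1]. Positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on the fixed numbers unless stated otherwise.

### 2.1 The Transfer Function

Write $s=i\omega$ and, using principal square roots, set
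$$\kappa=\frac s\beta\Big(1+\frac\alpha s\Big)^{1/2}\Big(1+\frac{\gamma s}{\beta^2}\Big)^{-1/2},\quad Y=(\beta^2+\gamma s)\kappa,\quad Z_j=m_js^2+\alpha_js+k_j\quad(j=0,l).$$
The solution of the Laplace transformed problem with value $1$ at $x=l$ is
$$v(x)=\cosh\kappa(l-x)+Z_lY^{-1}\sinh\kappa(l-x).$$
The left boundary condition then gives the transfer function
$$G=\frac1\Delta\begin{bmatrix}1\\ s\end{bmatrix},\qquad \Delta=(Z_0+Z_l)\cosh\kappa l+\Big(s^2+\alpha s+\frac{Z_0Z_l}{\beta^2+\gamma s}\Big)\frac{\sinh\kappa l}{\kappa}.\tag{2.2}$$
We regard these quantities as functions of $\omega$. Put $\tau=l/\beta$, $\theta=\kappa l-s\tau$, and $\rho_j=(Z_j-Y)/(Z_j+Y)$. Expanding the hyperbolic functions gives
$$G=\frac{g\,e^{-i\omega\tau}}{1-b\,e^{-2i\omega\tau}},\qquad g=\frac{2Ye^{-\theta}}{(Z_0+Y)(Z_l+Y)}\begin{bmatrix}1\\ s\end{bmatrix},\qquad b=\rho_0\rho_le^{-2\theta}.\tag{2.3}$$

The singular values of the echo sequence are
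$$\nu_1=\frac{|g|}{1-|b|^2},\qquad \nu_3=|b|\,\nu_1 .$$
We approximate them by the explicit functions
$$\mu_j(\omega)=\frac{2\beta}{m_0m_l\,\omega^2}\cdot\frac{e^{-jD(\omega)}}{1-e^{-4D(\omega)}},\qquad D(\omega)=\frac\tau2\Big(\alpha+\frac{\gamma\omega^2}{\beta^2}\Big),\qquad j=1,3.\tag{2.4}$$
Below, $1/\gamma$ means $+\infty$ when $\gamma=0$.

**Lemma 2.1.** *There are constants $\omega_0\ge1$ and $c_0>0$ with the following properties.*

*(i) As a function of $s$, $G$ is holomorphic for $\operatorname{Re}s\ge0$ and tends to zero at infinity there. For real $\omega$, $|G|\le C/\delta$.*

*(ii) For real $|\omega|\ge\omega_0$, the function $h=l\operatorname{Re}\kappa$ satisfies*
$$h\asymp\frac{\alpha+\gamma\omega^2}{(1+\gamma|\omega|)^{3/2}},\qquad h\ge c\delta,\qquad |b|\le e^{-h},\qquad \frac{ce^{-h}}{\omega^2}\le|g|\le\frac{Ce^{-h}}{|\omega|}.$$

*(iii) On the complex annulus $\omega_0\le|\omega|\le c_0/\gamma$, the functions $g,b$ are holomorphic and $|g|+|b|\le e^{C(1+\gamma|\omega|^2)}$.*

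*(iv) For real $\omega$ in this annulus, with $\eta=|\omega|^{-1}+\gamma|\omega|$,*
$$\frac{e^{-C\eta(1+D)}}{\mu_j}\le\frac1{\nu_j}\le\frac{e^{C\eta(1+D)}}{\mu_j}+C,\qquad j=1,3.$$

These estimates are proved in the Appendix.

### 2.2 The Counting Function

We identify a bounded matrix function $F(\omega)$ with the corresponding Fourier multiplier on vector-valued $L^2(\mathbb R)$. Let $\Pi_\pm$ be multiplication by the indicator function of $\{\pm t>0\}$. The Hankel operator of $F$ is $\Gamma_F=\Pi_+F\Pi_-$.

For a bounded operator $X$, let $n(X;\sigma)$ be the dimension of the spectral subspace of $X^*X$ for $(\sigma^2,\infty)$. Then $n(X;\sigma)=n(X^*;\sigma)$. By the min-max principle, this number changes by at most $k$ if $X$ or $X^*X$ changes by an operator of rank $k$. Write $N_F(\sigma)=n(\Gamma_F;\sigma)$. Since $\|\Gamma_H\|\le\|H\|_\infty$, we have
$$N_{F+f+H}(\sigma+\|H\|_\infty)\le N_F(\sigma)+\operatorname{rank}\Gamma_f.\tag{2.5}$$

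By Lemma 2.1(i), $\Gamma_G$ is compact. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$ are the Hankel singular values of the system, and we study
$$N(\sigma)=N_G(\sigma)=\#\{k:\sigma_k>\sigma\}.$$

We use the following result [3, 7]. If a strictly proper $\mathcal H_\infty$ transfer function $G$ with finitely many inputs and outputs has $\sum\sigma_k<\infty$, then its balanced truncation $G_r$ of order $r=N(\sigma)$ is stable and
$$\|G-G_r\|_\infty\le2\sum_{k>r}\sigma_k.\tag{2.6}$$

## 3 The Delay Problem

We first treat systems like (2.3) with rational coefficients. Let $U$ be the delay by $\tau$, whose multiplier is $e^{-i\omega\tau}$. Then
$$E=\Pi_+-U\Pi_+U^{-1}$$
is the projection onto $L^2(0,\tau)$. For a bounded continuous function $f$, let $f^\circ$ be the operator on $L^2(0,\tau)$ that multiplies $e^{2\pi ikt/\tau}$ by $f(2\pi k/\tau)$ for each $k\in\mathbb Z$.

The next lemma combines Kronecker's theorem with a continuous version of the familiar comparison between Toeplitz and circulant matrices; see, e.g., [12].

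**Lemma 3.1.** *If $f$ is rational of degree at most $d$ and bounded on $\mathbb R$, then*
$$\operatorname{rank}[\Pi_+,f]\le d,\qquad \operatorname{rank}[E,f]\le2d,\qquad \operatorname{rank}(EfE-f^\circ)\le d.$$

*Proof.* By partial fractions, $f$ is a constant plus a convolution operator. Its kernel $\varphi$ is a sum of terms $q(t)e^{pt}$, each restricted to the half-line where it decays. Here $q$ is a polynomial of degree less than the multiplicity of the corresponding pole. Hence the ranks of $\Pi_+f\Pi_-$ and $\Pi_-f\Pi_+$ add up to at most $d$. This proves the first bound, and the second follows from the definition of $E$.

The kernel of $f^\circ-EfE$ is $\sum_{k\ne0}\varphi(t-t'+k\tau)$. For $t,t'\in(0,\tau)$, each argument has a fixed sign. The range is therefore contained in the span of the at most $d$ functions $t^ie^{pt}$. ∎

In the rest of this section, $C$ denotes a matrix.

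**Theorem 3.2.** *Let $A,B,C$ be matrix functions of $\omega$ whose entries are rational of degree at most $d\ge1$ and bounded on $\mathbb R$. Assume the supremum over $\mathbb R$ of the spectral radius of $A(\omega)$ is less than one. Let*
$$F=C\,(e^{i\omega\tau}I-A)^{-1}B,$$
*and let $n_\omega(\sigma)$ count the singular values above $\sigma$ of the block Hankel matrix $[C(\omega)A(\omega)^{i+j}B(\omega)]_{i,j\ge0}$. Then, for every $\sigma>0$,*
$$N_F(\sigma)=\sum_{k\in\mathbb Z}n_{2\pi k/\tau}(\sigma)+O(d).$$
*The implied constant depends only on the sizes of the matrices. If one side is infinite, so is the other.*

The error does not depend on $\sigma$, on the size of the coefficients, or on the stability margin. This is what allows us to count exponentially small singular values of lightly damped systems.

*Proof.* Write $X\equiv X'$ if $X-X'$ has rank $O(d)$. This relation is preserved by adjoints and by multiplication with bounded operators.

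**Step 1:** We may assume $\|A\|_\infty<1$. Indeed, the solution $\Xi$ of $\Xi-A^*\Xi A=I$ is rational of degree $O(d)$ by Cramer's rule. It is continuous on $\mathbb R\cup\{\infty\}$ and satisfies $\Xi\ge I$. Rational spectral factorization [13] gives $\Xi=V^*V$ with $V$ square and rational of degree $O(d)$. Both $V$ and $V^{-1}$ are bounded, and
$$\|VAV^{-1}\|_\infty^2\le1-\|\Xi\|_\infty^{-1}.$$
Replacing $(A,B,C)$ by $(VAV^{-1},VB,CV^{-1})$ changes neither $F$ nor $n_\omega$.

**Step 2:** We factor $\Gamma_F$. Set
$$S=I-UA,\qquad T=S^{-1},\qquad \Phi=UT=(U^{-1}-A)^{-1}.$$
Since $\Pi_-U\Pi_+=0$, Lemma 3.1 gives $\Pi_-S\Pi_+=-\Pi_-U\Pi_-A\Pi_+\equiv0$. The compression $S_+=\Pi_+S\Pi_+$ is invertible on the range of $\Pi_+$ because $\|A\|_\infty<1$. Moreover,
$$T\Pi_+-S_+^{-1}\Pi_+=-T(\Pi_-S\Pi_+)S_+^{-1}\Pi_+\equiv0 .$$
Thus $\Pi_-T\Pi_+\equiv0$. Since $\Pi_-U=\Pi_-U\Pi_-$ and $EU=EU\Pi_-$, we obtain
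$$\Pi_-\Phi\Pi_+\equiv0,\qquad E\Phi E\equiv0.\tag{3.1}$$
Using $[\Pi_+,U^{-1}]=-U^{-1}E$, we now have
$$\Pi_+\Phi\Pi_-\equiv[\Pi_+,\Phi]=-\Phi\,[\Pi_+,U^{-1}-A]\,\Phi\equiv TE\Phi .$$
Commuting $B$ and $C$ with the projections gives
$$\Gamma_F\equiv\mathcal O\mathcal R,\qquad \mathcal O=CTE,\qquad \mathcal R=E\Phi B .$$

**Step 3:** We identify the Gramians. Let $P,Q\ge0$ be the pointwise solutions of
$$P-APA^*=BB^*,\qquad Q-A^*QA=C^*C.$$
They are bounded and rational of degree $O(d)$. Since $U$ is a scalar unimodular multiplier, the second equation reads $C^*C=S^*Q+QS-S^*QS$. Together with $T=I+A\Phi$, this gives
$$T^*C^*CT=Q+QA\Phi+(QA\Phi)^*.$$
In the same way,
$$\Phi BB^*\Phi^*=P+\Phi AP+(\Phi AP)^*.$$
Lemma 3.1 and (3.1) imply
$$\mathcal O^*\mathcal O\equiv EQE\equiv Q^\circ,\qquad \mathcal R\mathcal R^*\equiv EPE\equiv P^\circ .$$

**Step 4:** By the properties of $n(\,\cdot\,;\sigma)$ in Section 2.2, consecutive numbers in the list
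$$n(\Gamma_F;\sigma),\quad n(\mathcal O\mathcal R;\sigma),\quad n\big((Q^\circ)^{1/2}\mathcal R;\sigma\big),\quad n\big((Q^\circ)^{1/2}(P^\circ)^{1/2};\sigma\big)$$
differ by $O(d)$. The last operator is block diagonal in the Fourier basis, with blocks $Q^{1/2}P^{1/2}$ evaluated at $2\pi k/\tau$. At each frequency, $P$ and $Q$ are the Gramians of the discrete-time system $(A,B,C)$. The nonzero singular values of each block are therefore those of the corresponding Hankel matrix. ∎

## 4 The Cable-Mass Problem

Each function $\mu_j$ in (2.4) decreases strictly from $\infty$ to $0$ on $(0,\infty)$. Define $\Omega_1,\Omega_3>0$ and $L$ by
$$\mu_1(\Omega_1)=\mu_3(\Omega_3)=\sigma,\qquad L=\log\frac1{\sigma\delta}.$$
Throughout this section, $0<\sigma\le\sigma_*$, where $\sigma_*$ is a sufficiently small constant independent of the damping parameters. In particular, $L$ is large and $e^{-L}\le\min\{\sigma,\delta\}$.

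**Lemma 4.1.** *We have $\gamma\Omega_1^2\le C\log(1/\sigma)$. Also, either $\Omega_1\ge e^{cL}$ or $\gamma\Omega_1^2\ge cL$.*

*Proof.* Since $\mu_1(1)\ge c$, we have $\Omega_1\ge1$. Write $D=D(\Omega_1)$. If $D\ge1$, then $\sigma\le Ce^{-D}$. This gives the first claim, which is immediate when $D<1$.

Next, $1-e^{-4D}\le4D\le C\delta\Omega_1^2$, so $\sigma\delta\ge c\,\Omega_1^{-4}e^{-D}$. Thus $L\le C+4\log\Omega_1+C\gamma\Omega_1^2$, which gives the second claim. ∎

### 4.1 Rational Approximation

For an integer $n\ge10L$, we use the rational cutoff functions
$$\chi_R(\omega)=\frac1{1+(\omega/R)^{2n}}.$$
They satisfy $1-\chi_R\le4^{-n}$ for real $|\omega|\le R/2$, and $\chi_R\le4^{-n}$ for real $|\omega|\ge2R$.

**Lemma 4.2.** *If $1\le R\le e^L$, there is a rational function $f$ of degree $O(n+\min\{R,\sqrt{R/\gamma}\})$ such that $\|\chi_RG-f\|_\infty\le Ce^{-3L}$.*

*Proof.* For real $|\omega|\le2R$, we have $l|\kappa|\le X:=C\min\{R,\sqrt{R/\gamma}\}$. The hyperbolic functions in (2.2) are power series in $\kappa^2$, which is rational of degree at most two. Their coefficients in (2.2) are $O(e^{4L})$ on this interval. Since
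$$\sum_{k>m}\frac{X^{2k}}{(2k)!}\le e^{eX-2m},$$
truncating the series gives a rational function $p$ of degree $O(L+X)$ with $|\Delta-p|\le e^{-5L}$ for $|\omega|\le2R$.

For real $\omega$, define the rational function
$$f_0=\frac{\bar p}{|p|^2+e^{-10L}}\begin{bmatrix}1\\ i\omega\end{bmatrix}.$$
Lemma 2.1(i) gives $|G|\le Ce^L$ and $|\Delta|\ge ce^{-L}$. Hence, for $|\omega|\le2R$,
$$|G-f_0|=|G|\,\frac{|\bar p(p-\Delta)+e^{-10L}|}{|p|^2+e^{-10L}}\le Ce^{-3L}.$$
For $|\omega|>2R$, we have $|f_0|\le(1+|\omega|)e^{5L}$ and $\chi_R\le(R/\omega)^{2n}$. Therefore
$$\chi_R(|G|+|f_0|)\le C4^{-n}e^{6L}\le Ce^{-3L}.$$
Take $f=\chi_Rf_0$. ∎

At higher frequencies we approximate $g$ and $b$ one dyadic scale at a time. The use of geometrically spaced scales in rational approximation goes back to Newman [8].

**Lemma 4.3.** *Let $f$ be holomorphic with $|f|\le H$ on $R/4\le|\omega|\le8R$. There is a rational function $f_R$ of degree at most $6n$ such that, on $\mathbb R$,*
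$$\big|f_R-(\chi_{2R}-\chi_R)\,f\,\mathbf 1_{\{R/2\le|\omega|\le4R\}}\big|\le3H2^{-n}.$$

*Proof.* Let $q$ be the sum of the terms of the Laurent series of $f$ with exponents between $-n$ and $n$. Set $f_R=(\chi_{2R}-\chi_R)q$ and $x=|\omega|/R$. By Cauchy's estimates, the terms with exponents $k\ge0$ and $-k$ are bounded by $H(x/8)^k$ and $H(4x)^{-k}$, respectively. It follows that:

- for $1/2\le x\le4$, $|f-q|\le2H2^{-n}$;
- for $x\ge4$, $|q|\le3H(x/4)^n$;
- for $x\le1/2$, $|q|\le3H(2x)^{-n}$.

The result follows from $0\le\chi_{2R}-\chi_R\le\min\{1,x^{2n},(2/x)^{2n}\}$. ∎

### 4.2 The Weyl Law

**Theorem 4.4.** *For all damping parameters satisfying (2.1) and all $0<\sigma\le\sigma_*$,*
$$\Big|N(\sigma)-\frac\tau\pi(\Omega_1+\Omega_3)\Big|\le C\Big[L\log\Big(2+\frac{\Omega_1}L\Big)+\sigma\Omega_1\Big].\tag{4.1}$$
*In particular, $N(\sigma)\sim\tau(\Omega_1+\Omega_3)/\pi$ along any sequence of such parameters with $\sigma\to0$ and $\gamma\log(1/\sigma)\to0$.*

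*Proof.* In Steps 1–4 we assume $\gamma L\le c_1$. We choose the large constants $K_1,K_2,K_3,K_4$ below in that order, then a small $c_1$, and finally $\sigma_*$.

**Step 1:** We discard the high frequencies. Let $W=2^JL$, with $J$ an integer, be the smallest number of this form satisfying
$$W\ge\min\{e^{4L},K_1\sqrt{L/\gamma}\}.$$
Then $\gamma W^2\le4K_1^2L$ and $\gamma W\le2K_1\sqrt{c_1}$. Thus $\gamma W$ can be made as small as needed, and $J\ge3$. Each alternative in Lemma 4.1 gives
$$J\le C\log(2+\Omega_1/L).\tag{4.2}$$
The function $\gamma\omega^2(1+\gamma\omega)^{-3/2}$ is nondecreasing for $\omega>0$. For $K_1$ large, Lemma 2.1(ii) therefore gives
$$|G|\le\frac{|g|}{1-|b|}\le Ce^LW^{-1}e^{-c\gamma W^2}\le Ce^{-3L},\qquad|\omega|\ge W/2.\tag{4.3}$$
The same bound holds for $\mu_1(W/2)$, so $\Omega_1<W/2$.

**Step 2:** We reduce to a delay system. On the real line, set $g=0$ and $b=0$ for $|\omega|<\omega_0$. Then $|g|\le C$ and $|b|\le1-ce^{-L}$ on $\mathbb R$. Let
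$$\chi=\chi_W-\chi_L,\qquad\tilde\chi=\chi_{4W}-\chi_{L/4},\qquad n=\lceil K_2L\rceil .$$
Each cutoff is a sum of at most $J+4$ terms $\chi_{2R}-\chi_R$, and each term is at most $4^{-n}$ outside $R/2\le|\omega|\le4R$. The corresponding annuli in Lemma 4.3 lie in $L/16\le|\omega|\le16W$. There $|g|+|b|\le e^{CL}$ by Lemma 2.1(iii).

For $K_2$ large, summing the approximations from Lemma 4.3 gives rational functions $\tilde g,\tilde b$ of degree $O(LJ)$ with
$$\|\tilde g-\chi g\|_\infty+\|\tilde b-\tilde\chi b\|_\infty\le e^{-6L}.\tag{4.4}$$
In particular, $\|\tilde b\|_\infty\le1-ce^{-L}$. Define
$$\tilde G=\frac{\tilde g\,e^{-i\omega\tau}}{1-\tilde b\,e^{-2i\omega\tau}}.$$
We have $\chi(1-\tilde\chi)\le2\cdot4^{-n}$ everywhere and $\chi\le4^{-n}$ for $|\omega|<\omega_0$. The denominators in $\tilde G$ and in the first formula of (2.3) have modulus at least $ce^{-L}$. Hence (4.4) gives $\|\chi G-\tilde G\|_\infty\le Ce^{-3L}$.

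Now write
$$G=\chi_LG+\chi G+(1-\chi_W)G.$$
The last term is $O(e^{-3L})$, by (4.3) for $|\omega|\ge W/2$ and by $1-\chi_W\le4^{-n}$ elsewhere. By Lemma 4.2, the first term is within $Ce^{-3L}$ of a rational function of degree $O(L)$. Since $Ce^{-3L}\le\sigma^2$, (2.5) gives
$$N_{\tilde G}(\sigma+\sigma^2)-CL\le N(\sigma)\le N_{\tilde G}(\sigma-\sigma^2)+CL.\tag{4.5}$$

**Step 3:** We apply Theorem 3.2 to $\tilde G$, with state, input, and output matrices
$$\begin{bmatrix}0&1\\ \tilde b&0\end{bmatrix},\qquad\begin{bmatrix}1\\0\end{bmatrix},\qquad\begin{bmatrix}\tilde g&0\end{bmatrix}.$$
The Hankel matrix is generated by the sequence $\tilde g,0,\tilde g\tilde b,0,\tilde g\tilde b^2,\dots$. Separating even and odd indices splits it into the blocks $[\tilde g\tilde b^{\,i+j}]$ and $[\tilde g\tilde b^{\,i+j+1}]$. Each has rank at most one, and their norms are
$$\tilde\nu_1=\frac{|\tilde g|}{1-|\tilde b|^2},\qquad\tilde\nu_3=|\tilde b|\,\tilde\nu_1.$$
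Therefore, for every $t>0$,
$$N_{\tilde G}(t)=\sum_{j=1,3}\#\{k\in\mathbb Z:\tilde\nu_j(2\pi k/\tau)>t\}+O(LJ).\tag{4.6}$$
By (4.4), $|\tilde\nu_j-\nu_j|\le Ce^{-3L}\le\sigma^2$ for $2L\le|\omega|\le W/2$. By (4.3) and (4.4), $\tilde\nu_j\le\sigma^2$ for $|\omega|\ge W/2$. Only $O(L)$ sample points satisfy $|\omega|<2L$.

**Step 4:** We locate the frequencies where $\nu_j$ crosses the threshold. Since $\nu_j$ is even, we consider positive $\omega$. Suppose
$$2L\le\omega\le W/2,\qquad|\omega-\Omega_j|\ge K_4(L+\sigma\Omega_1).$$
From (2.4) and $\alpha\le M$,
$$-\omega\mu_j'/\mu_j\ge2+\tau\gamma\omega^2/\beta^2\ge c(1+D).$$
Integrating from $\omega$ toward $\Omega_j$ over the distance $\min\{\omega/2,|\omega-\Omega_j|\}$ gives
$$\Big|\log\frac{\mu_j(\omega)}\sigma\Big|\ge c\,(1+D(\omega))\min\Big\{1,\frac{|\omega-\Omega_j|}\omega\Big\}.$$
We have $\omega\eta=1+\gamma\omega^2\le CL$ and
$$\frac{|\omega-\Omega_j|}{\omega}\ge\frac12\min\Big\{1,\frac{|\omega-\Omega_j|}{\Omega_j}\Big\}.$$
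The minimum in the logarithmic estimate is thus at least $c\min\{1,K_4(\eta+\sigma)\}$. Also, $\eta\le1/L+\gamma W$. Given $K_3$, we can therefore choose $K_4$ large, and then $c_1$ and $\sigma_*$ small, so that
$$|\log(\mu_j(\omega)/\sigma)|\ge K_3(1+D)(\eta+\sigma).$$

For $K_3$ large, Lemma 2.1(iv) now gives
$$\frac1{\nu_j}\le\frac{e^{-K_3\sigma}}\sigma+C\quad\text{if }\omega<\Omega_j,\qquad\frac1{\nu_j}\ge\frac{e^{K_3\sigma}}\sigma\quad\text{if }\omega>\Omega_j,$$
where $C$ is the constant in that lemma. Hence $\nu_j>\sigma+2\sigma^2$ in the first case and $\nu_j<\sigma-2\sigma^2$ in the second.

For $t=\sigma\pm\sigma^2$, the $j$th count in (4.6) is therefore
$$\tau\Omega_j/\pi+O(L+\sigma\Omega_1).$$
Together with (4.2) and (4.5), this proves (4.1) when $\gamma L\le c_1$.

**Step 5:** Suppose $\gamma L>c_1$. Lemma 4.1 gives $\Omega_1\le CL$, so it suffices to show $N(\sigma)\le CL$. Take $n=\lceil10L\rceil$ and $R=K_5\gamma L^2$, with $K_5$ large in terms of $c_1$. For $\sigma_*$ small, $2\omega_0\le R\le e^L$.

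For $|\omega|\ge R/2$, we have $\gamma|\omega|\ge1$ and $h\ge c\sqrt{|\omega|/\gamma}\ge4L$. Thus $\|(1-\chi_R)G\|_\infty\le Ce^{-3L}$. By Lemma 4.2, $G$ is within $\sigma$ of a rational function of degree $O(L)$. Now (2.5) gives $N(\sigma)\le CL$, which completes the proof of (4.1).

Finally, suppose $\sigma\to0$ and $\gamma\log(1/\sigma)\to0$. Then $\gamma\to0$, and $\delta\ge\min\{1,\gamma\}$ gives $\gamma L\to0$. Each alternative in Lemma 4.1 implies $\Omega_1/L\to\infty$, so the right side of (4.1) is $o(\Omega_1)$. ∎

### 4.3 Bounds for All Damping Parameters

We next determine the order of magnitude of $N(\sigma)$ with no restriction on $\gamma\log(1/\sigma)$. The lower bound uses an elementary form of Gonchar's principle [5]: a rational function of low degree cannot be very large throughout one interval and very small throughout another.

**Theorem 4.5.** *Under (2.1), $N(\sigma)\asymp\Omega_1+L$ for $0<\sigma\le\sigma_*$. If $\gamma>0$, then also*
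$$\sum_{k>N(\sigma)}\sigma_k\le C\gamma^{-1/2}\sigma\log(1/\sigma).\tag{4.7}$$

*Proof.* The upper bound for $N$ follows from (4.1). With Lemma 4.1, it gives $N(t)\le C\gamma^{-1/2}\log(1/t)$ for $t\le\sigma_*$ and $\gamma>0$. The sum in (4.7) is at most $\int_0^\sigma N(t)\,dt$, which proves (4.7).

If $\Omega_1\ge KL$ for a sufficiently large constant $K$, the lower bound also follows from (4.1). Suppose instead that $\Omega_1<KL$. For $\sigma_*$ small, the second alternative in Lemma 4.1 must hold. Hence $\gamma\ge c/L$ and $\sigma\le CLe^{-L}$. With $r=N(\sigma)$, (2.6) and (4.7) give
$$\|G-G_r\|_\infty\le e^{-L/2}.$$

Let $h_0(\omega)=\gamma\omega^2(1+\gamma\omega)^{-3/2}$. For $\omega\ge\omega_0$ and $\lambda\ge1$,
$$ch_0\le h\le C(1+h_0),\qquad h_0(\lambda\omega)\ge\lambda^{1/2}h_0(\omega).$$
Choose $R$ with $h_0(2R)=c_2L$, where $c_2$ is a small constant. Then $c\sqrt L\le R\le CL^2$. Lemma 2.1(ii) gives $|G|\ge|g|/2\ge e^{-L/4}$ on $[R,2R]$. For a large constant $\lambda$, it also gives $|G|\le e^{-L/2}$ on $[\lambda R,2\lambda R]$.

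The second component $f$ of $G_r$ therefore satisfies $|f|\ge\frac12e^{-L/4}$ on the first interval and $|f|\le2e^{-L/2}$ on the second. Thus
$$\int_1^2\log\Big|\frac{f(Rx)}{f(\lambda Rx)}\Big|\,dx\ge\frac L4-\log4 .$$
The function
$$p\mapsto\int_1^2\log\Big|\frac{x-p}{\lambda x-p}\Big|\,dx$$
is continuous on $\mathbb C$ and tends to zero at infinity, so it is bounded. Since $f$ has at most $2r$ finite zeros and poles in total, the preceding integral involving $f$ is at most $Cr$. Hence $r\ge cL$, as required. ∎

We now evaluate the results in four regimes.

**Example 1: $\gamma=0$ and $\alpha>0$ is fixed.** Put $a=e^{-\alpha\tau/2}$. Equation (2.4) can be solved for $\Omega_1$, and $\Omega_3=a\Omega_1$. The remainder in (4.1) is $O(\log^2(1/\sigma))$, with a constant that now depends on $\alpha$. Inverting the counting function gives
$$\sigma_n=\frac{2l^2}{\pi^2\beta m_0m_l}\cdot\frac{a(1+a)^2}{1-a^4}\cdot\frac1{n^2}\Big(1+O\Big(\frac{\log^2n}n\Big)\Big).$$

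**Example 2: $\alpha=0$, $\sigma\to0$, and $\gamma/\sigma\to0$.** With $y=\gamma\Omega_j^2$, the equation for $\Omega_j$ is
$$\frac\sigma\gamma=\frac{2\beta}{m_0m_l\,y}\cdot\frac{e^{-jD}}{1-e^{-4D}},\qquad D=\frac\tau2\Big(\alpha+\frac y{\beta^2}\Big).\tag{4.8}$$
In this regime $y\to0$, so both cutoff frequencies are asymptotic to $\beta(lm_0m_l\gamma\sigma)^{-1/4}$. Therefore
$$N(\sigma)\sim\frac2\pi\Big(\frac{l^3}{m_0m_l\,\gamma\sigma}\Big)^{1/4}.$$

**Example 3: $\gamma>0$, $\sigma/\gamma\to0$, and $\gamma\log(1/\sigma)\to0$.** Now (4.8) gives $y\to\infty$ and $j\tau y/(2\beta^2)\sim\log(\gamma/\sigma)$. Thus $\Omega_3\sim\Omega_1/\sqrt3$ and
$$N(\sigma)\sim\frac1\pi\Big(1+\frac1{\sqrt3}\Big)\sqrt{\frac{2\beta l\log(\gamma/\sigma)}\gamma}.\tag{4.9}$$
The leading term does not involve the masses, the springs, or the viscous damping.

**Example 4: $\gamma\log(1/\sigma)\ge1$ and $\sigma\le\sigma_*$.** Lemma 4.1 and Theorem 4.5 give $N(\sigma)\asymp\log(1/\sigma)$. If $\gamma\log(1/\sigma)\to\infty$, Lemma 4.1 also gives $\Omega_1=o(N(\sigma))$. The asymptotic formula in Theorem 4.4 then fails, so a restriction on $\gamma\log(1/\sigma)$ is necessary.

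## 5 Balanced Truncation Model Reduction

Let $r_{\rm opt}(\varepsilon)$ be the least order of a stable linear system whose transfer function is within $\varepsilon$ of $G$ in the $\mathcal H_\infty$ norm. Let $r_{\rm BT}(\varepsilon)$ be the least order of the form $N(\sigma)$ for which the bound (2.6) guarantees this accuracy. A system of order $r$ has a Hankel operator of rank at most $r$, so (2.5) and (2.6) give
$$N(\varepsilon)\le r_{\rm opt}(\varepsilon)\le r_{\rm BT}(\varepsilon).\tag{5.1}$$

**Theorem 5.1.** *Assume (2.1) and $\gamma>0$.*

*(i) If $\gamma\to0$, $\log(1/\varepsilon)/\log(1/\gamma)\to\infty$, and $\gamma\log(1/\varepsilon)\to0$, then*
$$r_{\rm opt}(\varepsilon)\sim r_{\rm BT}(\varepsilon)\sim\frac1\pi\Big(1+\frac1{\sqrt3}\Big)\sqrt{\frac{2\beta l\log(1/\varepsilon)}\gamma}.$$

*(ii) If $\varepsilon$ is below a constant independent of the damping and $\gamma\log(1/\varepsilon)\ge1$, then*
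$$r_{\rm opt}(\varepsilon)\asymp r_{\rm BT}(\varepsilon)\asymp\log(1/\varepsilon).$$

*Proof.* For (i), take $\sigma=\gamma^2\varepsilon$. Eventually $\log(1/\sigma)\le1/\gamma$, so the sum in (4.7) is at most $C\gamma^{1/2}\varepsilon\le\varepsilon/2$. Hence $r_{\rm BT}(\varepsilon)\le N(\gamma^2\varepsilon)$. Formula (4.9) applies to both $N(\varepsilon)$ and $N(\gamma^2\varepsilon)$, and in each case its logarithm is asymptotic to $\log(1/\varepsilon)$. The result follows from (5.1).

For (ii), take $\sigma=\varepsilon^2$. The sum in (4.7) is at most $C\varepsilon^2\log^{3/2}(1/\varepsilon)\le\varepsilon/2$. Hence $r_{\rm BT}(\varepsilon)\le N(\varepsilon^2)$, and the result follows from Example 4 and (5.1). ∎

## 6 Conclusion

For the linearized cable-mass system, the number of Hankel singular values above a small threshold $\sigma$ is determined by two explicit frequencies as long as $\gamma\log(1/\sigma)$ is small. One formula covers the hyperbolic model, the lightly damped parabolic model, and the transition between them. In the range of Theorem 5.1(i), no other linear reduction method improves on the order used by balanced truncation, even in the leading constant.

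When $\gamma\log(1/\sigma)$ does not tend to zero, we have determined the count only up to constant factors. We have not computed the constant in (4.1) or tested the formula numerically. The additional error caused by the cubic spring in the reduced models of [1] is also outside the scope of these results.

## 7 Appendix

*Proof of Lemma 2.1.* We prove (ii)–(iv) first. For real frequencies, conjugation allows us to assume $\omega>0$.

**(ii)** Put $\xi=\alpha/\omega$ and $\zeta=\gamma\omega/\beta^2$. Then
$$\kappa=\frac{i\omega}\beta(1-i\xi)^{1/2}(1+i\zeta)^{-1/2},\qquad Y=i\omega\beta(1-i\xi)^{1/2}(1+i\zeta)^{1/2}.$$
In particular,
$$h=\tau\omega\Big(\frac{1+\xi^2}{1+\zeta^2}\Big)^{1/4}\sin\frac{\arctan\xi+\arctan\zeta}2 .\tag{7.1}$$
Since $\xi\le M$, this gives the stated order of $h$. If $\gamma\omega\le1$, then $h\ge c(\alpha+\gamma)$. Otherwise, $h\ge c\sqrt{\omega/\gamma}\ge c$. Thus $h\ge c\delta$.

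We have $c\omega\le|Y|\le C\omega^{3/2}$, so $|Z_j+Y|\asymp\omega^2$ for $\omega_0$ large. This gives the bounds for $g$.

Comparing arguments shows that $\operatorname{Im}Y>0$ and $|\operatorname{Re}Y|/|Y|\le\operatorname{Re}\kappa/|\kappa|$. Hence $|\operatorname{Re}Y|\le C\omega h$, and
$$1-|\rho_j|^2=\frac{4\operatorname{Re}(Z_j\bar Y)}{|Z_j+Y|^2}=p_j+O(h/\omega),\qquad p_j=\frac{4\alpha_j\omega\operatorname{Im}Y}{|Z_j+Y|^2}\ge0.\tag{7.2}$$
Therefore $|b|\le e^{Ch/\omega-2h}\le e^{-h}$ for $\omega_0$ large.

**(iii)** For $\omega_0$ large and $c_0$ small, both square roots are holomorphic and close to one on the annulus. There $|Y|\le C|\omega|$, $|Z_j+Y|\asymp|\omega|^2$, and $\theta=O(\alpha+\gamma|\omega|^2)$. The claim follows from (2.3).

**(iv)** On the annulus, $\eta$ is small and $\xi,\zeta=O(\eta)$. Since $D=\tau\omega(\xi+\zeta)/2$, (7.1) gives $h=D(1+O(\eta))$. Also,
$$|Y|=\beta\omega(1+O(\eta)),\qquad|Z_j+Y|=m_j\omega^2(1+O(\eta)).$$
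Consequently,
$$|g|=\frac{2\beta}{m_0m_l\omega^2}\,e^{-D+O(\eta(1+D))}.$$
In (7.2) we now have $p_j\le C\omega^{-2}$ and $h/\omega=O(\eta)$. It follows that
$$|b|^2=(1-p)e^{-4\hat D},\qquad0\le p\le C\omega^{-2},\qquad\hat D=D(1+O(\eta)).$$
By concavity, $(1-e^{-4\hat D})/(1-e^{-4D})$ lies between $1$ and $\hat D/D$. Thus, for $j=1,3$,
$$\frac1{\nu_j}=\frac{m_0m_l\omega^2}{2\beta}\,e^{jD+O(\eta(1+D))}\big(1-e^{-4D}+\hat p\big),\qquad0\le\hat p\le C\omega^{-2}.$$
Dropping $\hat p$ gives the lower bound. For the upper bound, $\hat p$ is absorbed in the exponential error when $D\ge1$, and it contributes at most a constant when $D<1$.

**(i)** Multiply the differential equation for $v$ by $\bar v$ and integrate by parts. This gives
$$(s^2+\alpha s)\|v\|^2+(\beta^2+\gamma s)\|v'\|^2+Z_0|v(0)|^2+Z_l=\Delta\,\overline{v(0)}.\tag{7.3}$$
If $\operatorname{Re}s>0$, the left side times $\bar s$ has positive real part. Hence $\Delta\ne0$ there.

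For $s=i\omega$, the function $v$ is never constant. Otherwise $s^2+\alpha s=0$ and $Z_l=0$, which is impossible because $k_l>0$. The function $v$ depends continuously on $\omega$ and the damping parameters, so compactness gives $\|v\|,\|v'\|\ge c$ and $|v(0)|\le C$ for $|\omega|\le\omega_0$. The imaginary part of (7.3) then gives $|\Delta|\ge c\delta|\omega|$.

At $s=0$ we have $\Delta=k_0+k_l+k_0k_ll/\beta^2$, so $|\Delta|\ge c$ near $\omega=0$, uniformly in the damping. Thus $|G|\le C/\delta$ for $|\omega|\le\omega_0$. Part (ii) gives the same bound for the remaining real frequencies.

Finally, fix the parameters and let $|s|\to\infty$ with $\operatorname{Re}s\ge0$. Then $\rho_j\to1$. If $\gamma>0$, then $\kappa\sim\sqrt{s/\gamma}$. If $\gamma=0$, then $\beta\kappa=s+\alpha/2+o(1)$ with $\alpha>0$. In both cases $\liminf\operatorname{Re}\kappa>0$, and (2.3) gives $G\to0$. ∎

## References

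[1] B. A. Batten, H. Shoori, J. R. Singler, and M. H. Weerasinghe, *Balanced truncation model reduction of a nonlinear cable-mass PDE system with interior damping*, arXiv:1801.02792, 2018.

[2] C. Foias, A. Tannenbaum, and G. Zames, *Weighted sensitivity minimization for delay systems*, IEEE Trans. Automat. Control, 31 (1986), pp. 763–766.

[3] K. Glover, R. F. Curtain, and J. R. Partington, *Realisation and approximation of linear infinite-dimensional systems with error bounds*, SIAM J. Control Optim., 26 (1988), pp. 863–898.

[4] K. Glover, J. Lam, and J. R. Partington, *Rational approximation of a class of infinite-dimensional systems I: Singular values of Hankel operators*, Math. Control Signals Systems, 3 (1990), pp. 325–344.

[5] A. A. Gonchar, *Zolotarev problems connected with rational functions*, Math. USSR-Sb., 7 (1969), pp. 623–635.

[6] L. Grubišić and D. Kressner, *On the eigenvalue decay of solutions to operator Lyapunov equations*, Systems Control Lett., 73 (2014), pp. 42–47.

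[7] C. Guiver and M. R. Opmeer, *Model reduction by balanced truncation for systems with nuclear Hankel operators*, SIAM J. Control Optim., 52 (2014), pp. 1366–1401.

[8] D. J. Newman, *Rational approximation to $|x|$*, Michigan Math. J., 11 (1964), pp. 11–14.

[9] M. R. Opmeer, *Decay of Hankel singular values of analytic control systems*, Systems Control Lett., 59 (2010), pp. 635–638.

[10] M. R. Opmeer, *Decay of singular values of the Gramians of infinite-dimensional systems*, in Proceedings of the European Control Conference, 2015.

[11] A. Pushnitski and D. Yafaev, *Localization principle for compact Hankel operators*, arXiv:1508.04279, 2015.

[12] E. E. Tyrtyshnikov, *A unifying approach to some old and new theorems on distribution and clustering*, Linear Algebra Appl., 232 (1996), pp. 1–43.

[13] D. C. Youla, *On the factorization of rational matrices*, IRE Trans. Inform. Theory, 7 (1961), pp. 172–189.
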